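# A SHORT PROOF OF THE OPTIMAL SELECTION THEOREM, WITH A CORRECTION FOR ADAPTIVE ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider selecting the best of k normal designs with known variances, independent normal priors, and a fixed simulation budget. Peng, Chen, Fu, and Hu (2013) state that choosing the largest posterior mean maximizes the posterior probability of correct selection if k = 2 or the posterior variances are equal. They also state that, for k ≥ 3, it fails to do so with positive probability whenever the variances can be unequal. We derive both parts from one elementary identity. The second part needs a restriction, because it is false for some allocation policies. We prove it for every policy that samples each design and almost surely ends with variances that are not all equal. We also prove it for all policies when the prior variances lie outside a set of measure zero.

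## 1 INTRODUCTION

A Bayesian ranking and selection procedure first allocates replications and then selects a design. Peng et al. (2013) treat the selection as a decision in its own right, made to maximize the posterior integrated probability of correct selection (IPCS). Their main result, Proposition 3, describes when this decision is simply to take the largest posterior mean. The framework is developed further in Peng et al. (2016); all our comparisons and statement numbers refer to the 2013 paper.

The equal-variance case is classical (Bahadur 1950), and Gupta and Miescke (1986) studied the weakness of the largest-mean rule under unequal sample sizes. The key fact is that, among three or more designs with equal means, a larger variance gives a larger chance of being best. Peng et al. (2013) reach it for three designs through the correlations of pairwise differences and a bivariate quadrant probability. For more designs, that route calls for the inequality of Slepian (1962). The closest earlier work we know is Evans et al. (2019), who prove the fact for any number of centered normal variables. They integrate by parts and differentiate in a standard deviation, and they give a second argument based on exchangeability. Our first motivation is to obtain this fact and the equal-variance case together, with none of these tools.

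Our second motivation concerns sequential allocation. An adaptive policy chooses the posterior variances after seeing the means, so a bad configuration of means and variances need not be reachable. In fact, some policies avoid every such configuration, and the last assertion of Proposition 3 is false as printed.

In this work, we compare two designs by separating their difference from their precision-weighted average. This decomposition is standard, and Goldwasser et al. (2025) use it to construct p-values for rank verification. Here it gives a single identity that replaces Lemmas 2–4 and Proposition 2(i) of Peng et al. (2013), for every k. We then prove the assertions about k = 2 and equal variances without restriction. We prove the last assertion under either of two explicit conditions, which are sufficient but not claimed to be necessary. Apart from normal conjugate updating, no earlier result is used.

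Section 2 sets up the problem. Section 3 contains the identity and the main result. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ designs. Their unknown means $\mu_i$ have independent priors $N(\mu_i^{(0)},(\sigma_i^{(0)})^2)$. Given the means, replications are independent, and those of design $i$ are $N(\mu_i,\sigma_i^2)$. All variances are known, positive, and finite. An allocation policy assigns $T\ge1$ replications one at a time, as a measurable and possibly randomized function of the past. We write $\Pr$ for the joint law of the means and the data.

Conjugate updating gives two facts.

**(F1)** Given the data, the $\mu_i$ are independent and normal. After $n$ replications of design $i$, its posterior variance is $\big((\sigma_i^{(0)})^{-2}+n\sigma_i^{-2}\big)^{-1}$. In particular, posterior variances take only finitely many values.

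**(F2)** A replication changes only the posterior of the sampled design. Given the past and the choice of design, the new posterior variance is fixed, and the new posterior mean has a positive density on $\mathbb R$. Indeed, this mean is a nonconstant affine function of the observation, whose predictive law is normal.

Let $m=(m_1,\dots,m_k)$ and $v=(v_1,\dots,v_k)$ be the final posterior means and variances. The posterior IPCS of selecting design $i$ is

$$
p_i=p_i(m,v)\triangleq\Pr(y_i>y_l\text{ for all }l\ne i),\qquad y_l\sim N(m_l,v_l)\text{ independent}. \tag{1}
$$

Since ties among the $y_l$ have probability zero, the $p_i$ sum to one and are continuous in $m$. Define the sets of designs

$$
\mathcal D^*\triangleq\arg\max_i p_i,\qquad \mathcal D^{pm}\triangleq\arg\max_i m_i,
$$

and the events

$$
\Delta\triangleq\{v_1=\dots=v_k\},\qquad \Xi\triangleq\{\mathcal D^*\cap\mathcal D^{pm}=\emptyset\}.
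$$

On $\Xi$, choosing the largest posterior mean is strictly suboptimal, however ties are broken.

Proposition 3 of Peng et al. (2013) asserts that $\mathcal D^*=\mathcal D^{pm}$ when $k=2$, and also on $\Delta$. It further asserts:

> **(P)** If $k\ge3$ and $\Pr(\Delta^c)>0$, the two selections differ on a subset of $\Delta^c$ of positive probability.

Finally, let $a$ be the design that receives the last replication. Let $b$ have the largest posterior mean among the other designs, with ties broken by larger posterior variance and then by index.

## 3 OPTIMAL SELECTION POLICY

Everything follows from a comparison of two designs. Below, the sign of a number is $-1$, $0$, or $1$.

**Lemma 1** *Let $i\neq j$ in (1).*

*(i) If $k=2$ or $v_i=v_j$, then $p_i-p_j$ has the sign of $m_i-m_j$.*

*(ii) If $k\ge3$ and $m_i=m_j$, then $p_i-p_j$ has the sign of $v_i-v_j$.*

*Proof.* Put $D=y_i-y_j$, $w=v_i/(v_i+v_j)$, and $U=y_i-wD$, so that

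$$
y_i=U+wD,\qquad y_j=U-(1-w)D.
$$

Since $\mathrm{Cov}(U,D)=v_i-w(v_i+v_j)=0$, the normal variable $D$ is independent of $V\triangleq\max_{l\ne i,j}y_l-U$. Let $f$ be the density of $D$ and $F$ the distribution function of $V$. For $k=2$, set $V=-\infty$ and $F\equiv1$. For $k\ge3$, $F$ is continuous, positive, and strictly increasing, because $U$ is a nondegenerate normal variable independent of the maximum.

Design $i$ is best exactly when $D>0$ and $V<wD$. Design $j$ is best exactly when $D<0$ and $V<(1-w)|D|$. Therefore

$$
p_i-p_j=\int_0^\infty\Big[F(wt)\,f(t)-F\big((1-w)t\big)\,f(-t)\Big]\,dt. \tag{2}
$$

In case (i), the two $F$ factors are equal, and $f(t)-f(-t)$ has the sign of $E[D]=m_i-m_j$. In case (ii), the two $f$ factors are equal, and $F(wt)-F((1-w)t)$ has the sign of $2w-1$, which is that of $v_i-v_j$. ∎

*Remark.* The other designs enter (2) only through $F$, so their number, means, and variances are arbitrary. The identity also shows that $p_i\ge p_j$ whenever $m_i\ge m_j$ and $v_i\ge v_j$. This justifies, for all $k$, the screening rule suggested by Peng et al. (2013). We recall a dominance rule of this kind from Eckman and Henderson (2022), and claim no novelty for it.

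**Proposition 1** *Fix any allocation policy in the model of Section 2.*

*(i) If $k=2$, then $\mathcal D^*=\mathcal D^{pm}$. For every $k$, $\mathcal D^*=\mathcal D^{pm}$ on $\Delta$, and hence $\Xi\subset\Delta^c$.*

*(ii) If $k\ge3$, then $\Pr(\Xi)>0$ under either of the following conditions:*

- *(a) every design is sampled at least once, and $\Pr(\Delta)=0$;*
- *(b) $\Pr(v_a\ne v_b)>0$.*

*(iii) If $k\ge3$ and $\Pr(\Delta^c)>0$, then with positive probability some two designs satisfy $m_i>m_j$ and $p_i<p_j$.*

*Proof.* Statement (i) is Lemma 1(i).

*Statement (ii) under (a).* At $m=0$, Lemma 1(ii) gives $p_i>p_j$ whenever $v_i>v_j$. By continuity and (F1), there is one $\varepsilon>0$ such that, for every possible $v$ and every $m\in(-\varepsilon,\varepsilon)^k$,

$$
v_i>v_j\ \Longrightarrow\ p_i>p_j. \tag{3}
$$

Assign disjoint nonempty open intervals $I(u)\subset(-\varepsilon,\varepsilon)$ to the finitely many possible values $u$ of a posterior variance, placing larger values further to the left. Let $G$ be the event that every replication puts the new posterior mean of the sampled design in the interval of its new variance. By (F2), each replication does so with positive conditional probability, whatever the past. Thus $\Pr(G)>0$.

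Since every design is sampled, on $G$ we have $m_i\in I(v_i)$ for all $i$. Any $j\in\mathcal D^{pm}$ then has the smallest variance. Outside $\Delta$, some design has a larger variance, so $j\notin\mathcal D^*$ by (3). Hence $G\setminus\Delta\subset\Xi$, and $\Pr(\Xi)\ge\Pr(G)>0$.

*Statement (iii).* Condition on everything before the last observation, including $a$. By (F2), this fixes $v$ and all $m_j$ with $j\neq a$, while $m_a$ has a positive density on $\mathbb R$. On $\Delta^c$, there is a $j$ with $v_j\ne v_a$. By Lemma 1(ii) and continuity, $p_a-p_j$ has the sign of $v_a-v_j$ for all $m_a$ near $m_j$. On one side of $m_j$, the difference $m_a-m_j$ has the opposite sign. So, with positive conditional probability,

$$
(m_a-m_j)(p_a-p_j)<0. \tag{4}
$$

*Statement (ii) under (b).* The same conditioning fixes $b$, so on $\{v_a\ne v_b\}$ we can take $j=b$ in (4). If $m_a>m_b$, then $\mathcal D^{pm}=\{a\}$ and $p_a<p_b$. If $m_a<m_b$, then each $l\in\mathcal D^{pm}$ has $m_l=m_b$ and $v_l\le v_b$, so $p_l\le p_b<p_a$ by Lemma 1(ii). Either way, $\Xi$ occurs. ∎

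**Corollary 1** *Assertion (P) holds as printed in each of the following cases:*

*(i) the policy is static and samples every design;*

*(ii) the policy samples every design, and no division of the budget makes all posterior variances equal;*

*(iii) the policy is arbitrary, and*

$$
(\sigma_i^{(0)})^{-2}+n\sigma_i^{-2}\ \ne\ (\sigma_j^{(0)})^{-2}+n'\sigma_j^{-2}\qquad\text{for all } i\ne j \text{ and } n,n'\in\{0,\dots,T\}. \tag{5}
$$

*For given sampling variances and budget, (5) holds for Lebesgue-almost every vector of prior variances.*

*Proof.* Under a static policy, $v$ is deterministic, so $\Pr(\Delta^c)>0$ means $\Pr(\Delta)=0$. Thus (a) holds in the first two cases. Under (5), the posterior variances are always distinct, so (b) holds. Finally, (5) excludes only finitely many hyperplanes of prior precisions. ∎

*Remark.* One may instead read (P) as tacitly assuming that the posterior means have full support. That is, for some nonconstant vector $u$, $\Pr(v=u,\ m\in O)>0$ for every nonempty open $O\subset\mathbb R^k$. That reading also follows from (3), by taking $O=I(u_1)\times\dots\times I(u_k)$.

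## 4 COUNTEREXAMPLES

We now show that (P) is false without a restriction, and that neither half of condition (a) can simply be dropped. Both examples have $k=3$ and use the following observation.

**Lemma 2** *Suppose that $k=3$ and that all posterior variances are at most $1/2$. Suppose also that two designs have equal posterior variance, and that the posterior mean of the third is at least $1$ below that of one of them. Then $\mathcal D^*=\mathcal D^{pm}$.*

*Proof.* Let $c$ be the third design, with $m_c\le m_l-1$. Writing $\Phi$ for the standard normal distribution function, we have $p_c\le\Pr(y_c>y_l)\le\Phi(-1)<1/3$. So $c$ belongs to neither $\mathcal D^*$ nor $\mathcal D^{pm}$. By Lemma 1(i), $m$ and $p$ order the other two designs in the same way. ∎

**Example 1 (every design is sampled).** Take $N(0,1)$ priors, unit sampling variances, and $T=15$. A design with $n\ge1$ replications has posterior variance $1/(n+1)\le1/2$. Start with the allocation $(5,4,1)$, and let $m_2'$ and $m_3'$ be the resulting posterior means of designs 2 and 3.

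If $m_2'-m_3'<2$, finish with the allocation $(5,5,5)$. Otherwise, sample design 1 twice more, call its posterior mean $m_1'$, and use the last three replications as follows.

- If $m_1'\ge m_3'+1$, give them to design 2. The allocation is $(7,7,1)$, and design 3 trails design 1 by at least $1$.
- If $m_1'<m_3'+1$, give them to design 3. The allocation is $(7,4,4)$, and design 1 trails design 2 by at least $1$, since $m_3'+1\le m_2'-1$.

Here $\Delta^c=\{m_2'-m_3'\ge2\}$ has positive probability. Yet $\mathcal D^*=\mathcal D^{pm}$ for every outcome, by Proposition 1(i) on $\Delta$ and by Lemma 2 on $\Delta^c$.

**Example 2 (the variances are never all equal).** Take priors $N(0,1)$, $N(0,1/2)$, and $N(-1,1/4)$, with unit sampling variances and $T=1$. Give the replication to design 1. Then $v=(1/2,1/2,1/4)$, so $\Pr(\Delta)=0$. But $m_3=m_2-1$, so Lemma 2 gives $\mathcal D^*=\mathcal D^{pm}$ for every outcome.

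## 5 CONCLUSION

In the normal model with known variances, identity (2) explains both sides of the optimal selection theorem. When two variances agree, the means order the two designs. When two means agree and a third design is present, the variances order them.

For $k\ge3$, a positive chance of unequal posterior variances always gives a positive chance that posterior means and posterior IPCS rank some pair of designs oppositely. A policy can keep this disagreement away from first place, as the examples show. It cannot do so under either condition of Proposition 1(ii), and in particular no policy can do so under the generic condition (5).

## REFERENCES

Bahadur, R. R. 1950. "On a problem in the theory of k populations". *Annals of Mathematical Statistics* 21 (3): 362–375.

Eckman, D. J., and S. G. Henderson. 2022. "Posterior-based stopping rules for Bayesian ranking-and-selection procedures". *INFORMS Journal on Computing* 34 (3).

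Evans, S. N., R. L. Rivest, and P. B. Stark. 2019. "Leading the field: Fortune favors the bold in Thurstonian choice models". *Bernoulli* 25 (1). arXiv:1409.5924.

Goldwasser, J., W. Fithian, and G. Hooker. 2025. "Gaussian rank verification". arXiv:2501.14142.

Gupta, S. S., and K. J. Miescke. 1986. "On the problem of finding the largest normal mean under heteroscedasticity". Technical Report 86-27, Department of Statistics, Purdue University.

Peng, Y., C.-H. Chen, M. C. Fu, and J.-Q. Hu. 2013. "A dynamic framework for statistical selection problems". In *Proceedings of the 2013 Winter Simulation Conference*.

Peng, Y., C.-H. Chen, M. C. Fu, and J.-Q. Hu. 2016. "Dynamic sampling allocation and design selection". *INFORMS Journal on Computing* 28 (2): 195–208.

Slepian, D. 1962. "The one-sided barrier problem for Gaussian noise". *Bell System Technical Journal* 41 (2): 463–501.
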